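# A Short Proof of the Regret Bounds for High-Dimensional Bandits with Batched Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Wang, Yang and Ye (2023) study contextual bandits whose $T$ rounds are split into $L$ batches. They state regret bounds of $\tilde O(s_0^2\log^2T)$ for $s_0$-sparse parameters and $\tilde O(r^2\log^2T)$ for parameters of rank $r$. We give one short, self-contained proof for both models, with their algorithm and tuning constants. It consists of a single estimation lemma, applied twice.

The original derivation contains an additive start-up term that the printed theorems omit. Our bound keeps this term, at no larger order, and an example shows that the printed sparse bound is false without it. The term can be dropped on any grid that grows at most by doubling. In particular, $\lceil\log_2T\rceil$ batches give regret $O(Ks_0^2\log T\log(dT))$ for $K$ arms in dimension $d$.

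## 1 Introduction

Clinical trials and recommendation systems often choose actions from high-dimensional covariates and learn the outcomes only in batches. Fan, Wang, Yang and Ye (2023), henceforth FWYY, propose an algorithm for this setting. It explores with decaying probability, screens the arms with estimators fitted to the forced samples, and chooses among the survivors with estimators fitted to all samples.

An analysis of this algorithm must handle (a) adaptively selected data, (b) estimators that are frozen during a batch, and (c) two different regularizers. For (a), we compare the selected rounds with a set of rounds defined without reference to any estimator. For (b), we make the estimation bound uniform in time, so that the grid matters only in a deterministic sum at the end. For (c), we treat vectors as diagonal matrices and control the design through the Kronecker square $X\otimes X$.

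### 1.1 Main Contributions

- **One proof for both models.** Theorems 4.5 and 4.8 follow from Lemma 5.1, which we prove in full. The only outside tools are the Chernoff, Golden–Thompson and Ville inequalities.
- **The start-up term.** We bound the term that FWYY drop in the last line of their proof. Proposition 4.6 shows that on their grid the regret can be $\Omega(\log^4T/(\log\log T)^4)$, so some such term is necessary.
- **Logarithmically many batches.** Corollary 4.7 gives the advertised guarantee with $O(\log T)$ batches, with no start-up term and a slightly better rate.

### 1.2 Related Work

The two-estimator scheme, the screening argument and the use of the margin condition are due to Goldenshluger and Zeevi (2013). Bastani and Bayati (2020) extended them to the LASSO, bounding the Gram matrix below by that of a well-behaved subsample. Decaying exploration in this setting comes from Wang, Wei and Yao (2018). FWYY add batches and the low-rank model, and also use the device of discarding the first half of the rounds. We use all of these ideas. The proofs of Bastani–Bayati and FWYY are the closest to ours, and we know of no other proof of the FWYY bounds.

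On the statistical side, our deterministic LASSO argument is the standard one (Bühlmann and van de Geer, 2011; Negahban et al., 2012). The Kronecker step is a matrix version of the usual entrywise transfer of the compatibility condition. Lemma D.1 is a known type of maximal inequality (de la Peña, 1999; Tropp, 2011; Howard et al., 2020), proved by the method of Ahlswede and Winter (2002).

Other analyses concern different algorithms, with one parameter shared by all arms. Li, Barik and Honorio (2022) unify sparse and low-rank bandits and obtain regret of order $T^{2/3}$. Ren and Zhou (2020) obtain $\sqrt T$-type regret for batched sparse bandits. Lee, Hwang and Oh (2025) obtain regret of order $s_0^2\log T\log(dT)$ with sequential feedback.

### 1.3 Notation

Write $[n]=\{1,\dots,n\}$, and $\mathcal A_n=\mathcal A\cap[n]$ for a set $\mathcal A$ of rounds. For matrices, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The operator and nuclear norms satisfy $|\langle A,B\rangle|\le\|A\|_{\rm op}\|B\|_N$. The singular values of $A\otimes A$ are the pairwise products of those of $A$, and

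$$\|A\otimes A\|_{\rm op}=\|A\|_{\rm op}^2,\qquad \|B\otimes B\|_N=\|B\|_N^2,\qquad \langle A\otimes A,B\otimes B\rangle=\langle A,B\rangle^2. \tag{1}$$

## 2 Preliminaries

### 2.1 Contextual Bandit

There are $K\ge2$ arms. In round $t$ the agent sees $X_t\sim\mathcal P$, draws some random bits, and pulls an arm $\pi_t$. The covariate, the bits and the past are mutually independent. The reward is $Y_t=\langle X_t,\beta_{\pi_t}\rangle+\varepsilon_t$.

Let $\mathcal F_t$ be generated by the earlier rounds, $X_t$ and the bits of round $t$. For some $\sigma>0$, the noise satisfies $\mathbb E[e^{\theta\varepsilon_t}\mid\mathcal F_t]\le e^{\theta^2\sigma^2/2}$ for all real $\theta$. The regret is

$$\mathrm{RG}(T,L)=\sum_{t=1}^T\mathbb E\Big[\max_k\langle X_t,\beta_k\rangle-\langle X_t,\beta_{\pi_t}\rangle\Big].$$

### 2.2 Linear Models

**High-dimensional sparse model.** Each $\beta_k\in\mathbb R^d$ has at most $s_0$ nonzero entries, and $d\ge3$. We identify vectors with diagonal matrices of size $d_1=d_2=d$, so that $\|\cdot\|_N=\|\cdot\|_1$ and $\|\cdot\|_{\rm op}=\|\cdot\|_\infty$. For a given arm $k$, write $\Delta=\Delta'+\Delta''$, where $\Delta'$ is the restriction of $\Delta$ to the support of $\beta_k$.

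**Low-rank matrix model.** Each $\beta_k\in\mathbb R^{d_1\times d_2}$ has rank at most $r$, with $d_1,d_2\ge2$. Put $d=d_1+d_2$. For arm $k$, fix subspaces of dimension at most $r$ containing the column and row spaces of $\beta_k$. Obtain $\Delta''$ by projecting the columns and rows of $\Delta$ onto their orthogonal complements. Then $\Delta'=\Delta-\Delta''$ has rank at most $2r$.

In both models $\|\beta_k+\Delta''\|_N=\|\beta_k\|_N+\|\Delta''\|_N$, and hence

$$\|\beta_k\|_N-\|\beta_k+\Delta\|_N\le\|\Delta'\|_N-\|\Delta''\|_N. \tag{2}$$

For a set $\mathcal A$ of rounds, let

$$\hat\beta(\mathcal A,\lambda)\in\arg\min_\beta\Big\{\frac1{|\mathcal A|}\sum_{t\in\mathcal A}(Y_t-\langle X_t,\beta\rangle)^2+\lambda\|\beta\|_N\Big\},\qquad \hat\beta(\varnothing,\lambda)=0.$$

In the sparse model, $\beta$ and $\Delta$ always range over diagonal matrices.

### 2.3 Batched Feedback Structure

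Rewards are revealed only at the points of a deterministic grid $1\le t_1<\dots<t_L=T$. Batch $1$ is $[t_1]$, and batch $l+1$ consists of the rounds in $(t_l,t_{l+1}]$. The symbol $t_0$ below denotes an exploration parameter and is not a grid point.

## 3 Algorithm

We recall the algorithm of FWYY. Its parameters are $h$, $\lambda_1$, $\lambda_{2,0}$ and $t_0=2KC_0$. Let $\mathcal W_k$ be the set of rounds in which arm $k$ is pulled, and let $\mathcal R_k\subseteq\mathcal W_k$ contain the forced ones. All estimators start at zero. At time $t_l$ they are replaced by

$$\tilde\beta_{k,l}=\hat\beta(\mathcal R_k\cap[t_l],\lambda_1),\qquad \hat\beta_{k,l}=\hat\beta(\mathcal W_k\cap[t_l],\lambda_{2,l}),\qquad \lambda_{2,l}=\lambda_{2,0}\sqrt{\log(dt_l)/t_l}.$$

**Forced sampling.** Round $t$ is *forced* with probability $\min\{1,t_0/t\}$, and its arm is then chosen uniformly at random.

**Two-stage sampling.** In an unforced round of batch $l+1$, the *candidates* are the arms $k$ with $\langle X_t,\tilde\beta_{k,l}\rangle\ge\max_j\langle X_t,\tilde\beta_{j,l}\rangle-h/2$. The agent pulls a candidate that maximizes $\langle X_t,\hat\beta_{k,l}\rangle$.

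**Batch allocation.** The FWYY grid is

$$t_1=2,\qquad t_{l+1}=\min\Big\{T,\Big\lfloor\Big(1+\frac a{l\log t_l}\Big)t_l\Big\rfloor\Big\}. \tag{3}$$

The parameter $a\ge\log2$ is of order $\log^2T/\log L$, and the recursion reaches $T$ at index $L\ge2$.

## 4 Theoretical Results

### 4.1 High-Dimensional Sparse Bandit

We state the four assumptions of FWYY in a form that serves both models. Their $p_*$ and $C_mR_{\max}$ are our $p$ and $M$. The constants $x,b,h,p,\nu$ are positive.

**Assumption 4.1 (Parameter set).** $\|X\|_{\rm op}\le x$ almost surely, and $\|\beta_k\|_N\le b$ for all $k$.

With $R=bx$, a single round therefore costs at most $2R$.

**Assumption 4.2 (Margin condition).** $\mathbb P(0<|\langle X,\beta_i-\beta_j\rangle|\le u)\le Mu$ for all $i\ne j$ and $u>0$.

**Assumption 4.3 (Arm optimality).** The arms split into two sets $\mathcal K_s$ and $\mathcal K_o$. If $k\in\mathcal K_s$, then $\langle X,\beta_k\rangle<\max_{j\ne k}\langle X,\beta_j\rangle-h$ almost surely. If $k\in\mathcal K_o$, then $\langle X,\beta_k\rangle>\max_{j\ne k}\langle X,\beta_j\rangle+h$ on a set $\mathcal U_k$ with $\mathcal P(\mathcal U_k)\ge p$.

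**Assumption 4.4 (Compatibility condition).** Each arm $k$ has a set $\mathcal V_k$ with $\mathcal P(\mathcal V_k)\ge p$, equal to $\mathcal U_k$ if $k\in\mathcal K_o$, such that

$$\mathbb E[\langle X,\Delta\rangle^2\mid X\in\mathcal V_k]\ge\nu\|\Delta'\|_N^2\quad\text{whenever}\quad\|\Delta''\|_N\le3\|\Delta'\|_N.$$

Assumption 4.3 forces some $\beta_k\ne0$. Taking $\Delta=\beta_k$ shows that $\nu\le x^2$.

In the sparse model, the conditions of FWYY give these assumptions with $x=x_{\max}$ and $\nu=\phi_0^2/s_0$, where $\phi_0$ is their compatibility constant. After substitution, the tuning in their Appendix A reads

$$\lambda_1=\frac{p\nu h}{64x},\qquad\lambda_{2,0}=\frac{16\sigma x}{\sqrt p},\qquad C_0=\log d\cdot\max\Big\{\frac{48\cdot2^{16}x^4}{p^2\nu^2},\frac{2^7\sigma^2x^2}{\lambda_1^2}\Big\}. \tag{4}$$

Put $n_0=t_0^2/8$. Let $t_*$ be the first grid point that is at least $2n_0(1+a/\log n_0)$, or $T$ if there is none. Define the *start-up length*

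$$B=\min\big\{t_*,\ 6(1+2a)^2\,t_0K^{1/(4\log d)}\big\}.$$

Constants hidden in $O(\cdot)$ never depend on $K,s_0,r,d,T$ or $L$.

**Theorem 4.5 (Total regret).** *In the sparse model, under Assumptions 4.1–4.4, the algorithm with grid (3) and tuning (4) satisfies*

$$\mathrm{RG}(T,L)\le2RB+O\big(Ks_0^2\log d\,\log^2T\big).$$

FWYY print the bound $O(Ks_0^2\log d\,(\log^2T+\log d))$. The last display of their proof (their Appendix A.3) also contains the term $Rt_{l_0}$, where $t_{l_0}$ is the first grid point reaching a threshold $C_5$. They treat $C_5$ as independent of $T$ and drop this term.

By definition, $C_5\ge2\tilde t_0(1+a/\log\tilde t_0)$ with $\tilde t_0\ge(t_0+1)^2/e^2-1\ge n_0$. Hence $B\le t_*\le t_{l_0}$. Theorem 4.5 therefore gives their bound with that term included, and gives the printed bound whenever the term may be dropped. It also gives the printed bound whenever $K\le d^{O(1)}$ and $a^2=O(\log^2T+\log d)$.

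However, $C_5$ grows with $a$, and the term cannot always be dropped.

**Proposition 4.6.** *There is a family of sparse instances with $K=2$, $d=3$ and $s_0=2$, satisfying Assumptions 4.1–4.4 with common constants, with the following property. For all large $a$ and $L\ge4$, the algorithm with (3) and (4) has regret $\Omega(a^2/\log^2a)$ on some member of the family. Along an admissible sequence $(a,L,T)$, this is $\Omega(\log^4T/(\log\log T)^4)$.*

The cause is the rapid growth of the first few batches, and limiting that growth removes the problem.

**Corollary 4.7.** *In Theorem 4.5, replace (3) by any grid with $t_1\le2$ and $t_{l+1}\le2t_l$. If $K>d$, multiply $C_0$ by $\log K/\log d$. Then, for all $T\ge2$,*

$$\mathrm{RG}(T,L)=O\big(Ks_0^2\log T\log(dT)\big).$$

This rate is at most the printed one. The corollary covers the doubling grid, which has $\lceil\log_2T\rceil$ batches. It also covers grid (3) with the powers of two inserted.

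### 4.2 Batched Low-Rank Bandit

Here FWYY assume $\|X\|_F\le\kappa_0$. The right side of their compatibility condition is $16\phi_0^2\|\Delta'\|_F^2$. Since $\Delta'$ has rank at most $2r$, Assumption 4.4 follows with $\nu=8\phi_0^2/r$. Their tuning reads

$$\begin{gathered}\lambda_1=\frac{p\nu h}{384x_{\max}},\qquad\lambda_{2,0}=\frac{64\sqrt2\,\sigma\kappa_0}{\sqrt p},\\ C_0=\max\Big\{\Big(\frac{2^{17}\kappa_0^4}{\nu^2}+\frac{2^{12}\kappa_0^2}{\nu}\Big)\frac{\log(2d_1d_2)}{p^2},\ \frac{2^{12}\sigma^2\kappa_0^2\log d}{\lambda_1^2}\Big\}.\end{gathered} \tag{5}$$

They introduce $x_{\max}$ as an entrywise bound, but their screening step needs $|\langle X,\Delta\rangle|\le x_{\max}\|\Delta\|_N$. We therefore require $x_{\max}$ to bound $\|X\|_{\rm op}$, and set $x=\min\{x_{\max},\kappa_0\}$. This excludes no instance, because $x_{\max}=\kappa_0$ is always a valid choice.

**Theorem 4.8 (Total regret).** *In the low-rank model, under Assumptions 4.1–4.4, the algorithm with grid (3) and tuning (5) satisfies*

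$$\mathrm{RG}(T,L)\le2RB+O\big(Kr^2\log(d_1d_2)\log^2T\big).$$

*Corollary 4.7 also holds for this model and tuning, with $r$ in place of $s_0$.*

## 5 Proof Sketch

The proof of FWYY imports a LASSO tail inequality from Bastani and Bayati and develops a separate one for the nuclear norm. It uses three lemmas on forced-sample counts. It then counts an i.i.d. subsample of $\mathcal W_k$ using a Doob martingale, Azuma's inequality and integral estimates over the grid. We replace all of these steps by one lemma.

This section states the steps, and Appendices A, B and D prove them. They hold for both models and for every grid. The tuning only has to satisfy, for some $\gamma\ge\log d$,

$$0<\lambda_1\le\frac{p\nu h}{16x},\qquad\lambda_{2,0}\ge\frac{16\sigma x}{\sqrt p},\qquad C_0\ge\gamma\max\Big\{\frac{2^{17}x^4}{p^2\nu^2},\frac{2^7\sigma^2x^2}{\lambda_1^2}\Big\}. \tag{6}$$

Both (4) and (5) satisfy (6) with $\gamma=\log d$.

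### 5.1 A Tail Inequality for Non-i.i.d. Data

The lemma involves a sample $\mathcal A$, which may be chosen adaptively, and a reference set $\mathcal J$, which is built from independent trials. It does not assume that $\mathcal J\subseteq\mathcal A$. Its conclusion applies to those outcomes in which the inclusion holds, so we never condition on the behavior of the algorithm.

**Lemma 5.1.** *Fix an arm $k$, a time $m\le T$, and numbers $\lambda,\mu>0$ and $0<\alpha\le x^2$. Let $\mathcal A\subseteq\mathcal W_k$ satisfy $\{t\in\mathcal A\}\in\mathcal F_t$ for all $t$. Let $\mathcal J$ be a random set of rounds such that:*

1. *the pairs $(\mathbf 1\{t\in\mathcal J\},X_t)$ are independent over $t$, and $\mathbb E|\mathcal J_m|\ge\mu$;*
2. *given $t\in\mathcal J$, the covariate $X_t$ has a fixed law $\mathcal Q$, and $\mathbb E_{\mathcal Q}\langle X,\Delta\rangle^2\ge\alpha\|\Delta'\|_N^2$ whenever $\|\Delta''\|_N\le3\|\Delta'\|_N$.*

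*Then, outside an event of probability at most*

$$3d^2\exp\Big(-\frac{\mu\alpha^2}{2^{14}x^4}\Big)+2d\exp\Big(-\frac{\mu\lambda^2}{64\sigma^2x^2}\Big), \tag{7}$$

*every $n\in[m,T]$ with $\mathcal J_n\subseteq\mathcal A_n$ satisfies*

$$|\mathcal J_n|\ge\frac\mu2\qquad\text{and}\qquad\|\hat\beta(\mathcal A_n,\lambda)-\beta_k\|_N\le\frac{4\lambda}\alpha\cdot\frac{|\mathcal A_n|}{|\mathcal J_n|}.$$

### 5.2 Estimator from Forced Samples

Call a time $n$ *accurate* if $\|\hat\beta(\mathcal R_k\cap[n],\lambda_1)-\beta_k\|_N\le h/(4x)$ for every arm $k$. The first application of the lemma takes $\mathcal A=\mathcal J=\mathcal R_k$.

**Proposition 5.2.** *(a) For every integer $m\in[t_0,T]$, with probability at least $1-K(t_0/m)^{4\gamma}$, all times in $[m,T]$ are accurate.*

*(b) Suppose $t_l$ is accurate. In an unforced round $t$ of batch $l+1$, almost surely, the candidate set contains every best arm, lies in $\mathcal K_o$, and equals $\{k\}$ if $X_t\in\mathcal U_k$.*

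### 5.3 Estimator from Whole Samples

Let $m_l$ be the last grid point not exceeding $t_l/2$, or $0$ if there is none. Put

$$\tau=2t_0K^{1/(4\gamma)},\qquad\delta_l=\min\{1,(\tau/m_l)^4\},$$

with $\delta_l=1$ if $m_l=0$. The second application takes $\mathcal A=\mathcal W_k$, and lets $\mathcal J$ be the unforced rounds in $(t_l/2,t_l]$ whose covariate lies in $\mathcal U_k$. Proposition 5.2 supplies the inclusion $\mathcal J\subseteq\mathcal A$.

**Proposition 5.3.** *For each $l<L$, with probability at least $1-\delta_l-2K/t_l$,*

$$t_l\text{ is accurate}\qquad\text{and}\qquad\sum_{k\in\mathcal K_o}\|\hat\beta_{k,l}-\beta_k\|_N\le\frac{32\lambda_{2,l}}{p\nu}. \tag{8}$$

### 5.4 Cumulative Regret up to Time $T$

The margin condition turns (8) into a regret bound. It is applied to every pair of arms, but the result is linear in $K$ because (8) controls the sum of the errors.

**Proposition 5.4.** *With $\Gamma=M\big(32x\lambda_{2,0}/(p\nu)\big)^2$,*

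$$\mathrm{RG}(T,L)\le2R\big(t_0(1+\log T)+S\big)+K(4R+\Gamma)H,$$

*where*

$$S=t_1+\sum_{l=1}^{L-1}(t_{l+1}-t_l)\delta_l,\qquad H=\sum_{l=1}^{L-1}\frac{t_{l+1}-t_l}{t_l}\log(dt_l).$$

The theorems follow by estimating the deterministic sums $S$ and $H$.

## 6 Conclusions

One time-uniform estimation lemma controls both estimators in both models. The resulting bound holds on every grid. It shows that the doubling grid suffices, whereas the early batches of grid (3) carry a real cost.

Two limitations of the original results remain. The tuning depends on problem constants such as $h$, $p$ and $\nu$. Also, the regret bound grows like $\log^2T$, while the lower bound of Goldenshluger and Zeevi (2013) is of order $\log T$.

## Appendix A. Proof of Theorems 4.5 and 4.8

### A.1 Convergence of Forced-Sample Estimators

*Proof of Proposition 5.2.* (a) Apply Lemma 5.1 with $\mathcal A=\mathcal J=\mathcal R_k$, $\mathcal Q=\mathcal P$ and $\lambda=\lambda_1$. We may take $\alpha=p\nu$, because $\mathbb E\langle X,\Delta\rangle^2\ge p\,\mathbb E[\langle X,\Delta\rangle^2\mid X\in\mathcal V_k]$. With $\ell=1+2\log(m/t_0)$,

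$$\mathbb E|\mathcal J_m|\ge\frac1K\int_1^m\min\{1,t_0/u\}\,du=\frac{t_0-1+t_0\log(m/t_0)}K\ge C_0\ell=:\mu.$$

By (6), the error is at most $4\lambda_1/(p\nu)\le h/(4x)$, and (7) is at most

$$3d^2e^{-8\gamma\ell}+2de^{-2\gamma\ell}\le(3d^{-6}+2/d)(t_0/m)^{4\gamma}\le(t_0/m)^{4\gamma}.$$

Take a union bound over the arms.

(b) Each screening prediction is within $h/4$ of the true mean. So every best arm is a candidate, and no arm more than $h$ below the best is a candidate. Assumption 4.3 gives the rest. ∎

### A.2 Convergence of Whole-Sample Estimators

*Proof of Proposition 5.3.* Write $n=t_l$. We may assume $m_l\ge\tau$, since otherwise $\delta_l=1$. Then $n/2\ge2t_0$, so each round in $(n/2,n]$ is unforced with probability at least $1/2$.

For $k\in\mathcal K_o$, apply Lemma 5.1 with $m=n$, $\mathcal A=\mathcal W_k$, $\lambda=\lambda_{2,l}$ and

$$\mathcal J=\{t\in(n/2,n]:t\text{ is unforced and }X_t\in\mathcal U_k\}.$$

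Its hypotheses hold with $\mathcal Q=\mathcal P(\cdot\mid\mathcal U_k)$, $\alpha=\nu$ and $\mu=pn/4$. By (6) and $t_0\ge4C_0$, the probability (7) is at most

$$3d^2e^{-8\gamma n/t_0}+2de^{-\log(dn)}\le(t_0/m_l)^{4\gamma}+2/n,$$

where we used $n/t_0\ge1+\log(m_l/t_0)$.

Exclude these events for all $k\in\mathcal K_o$, together with the exceptional event of Proposition 5.2(a) at $m=m_l$. The total probability excluded is at most

$$2K(t_0/m_l)^{4\gamma}+2K/n=2\big(\tau/(2m_l)\big)^{4\gamma}+2K/n\le\delta_l+2K/n.$$

Now all times from $m_l$ onward are accurate. Every round after $n/2$ uses estimators computed at such a time, so Proposition 5.2(b) gives $\mathcal J\subseteq\mathcal W_k$. Since $|\mathcal J|\ge pn/8$, the lemma yields

$$\|\hat\beta_{k,l}-\beta_k\|_N\le\frac{32\lambda_{2,l}}{p\nu}\cdot\frac{|\mathcal W_k\cap[n]|}n.$$

The sets $\mathcal W_k$ are disjoint, so summing over $k$ proves (8). ∎

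### A.3 Bounding the Cumulative Regret

*Proof of Proposition 5.4.* Charge $2R$ to every round of batch 1, to every forced round, and to every round of a batch $l+1$ for which (8) fails. The expected charge is at most $2R\big(t_0(1+\log T)+S+2KH\big)$.

For a round $t$ of batch $l+1$, condition on the first $t_l$ rounds. These determine whether (8) holds and are independent of $X_t$. Suppose (8) holds, and put $e_k=x\|\hat\beta_{k,l}-\beta_k\|_N$.

If the round is unforced, a best arm $i$ and the pulled arm $j$ are both candidates and both lie in $\mathcal K_o$. Hence $\langle X_t,\hat\beta_{j,l}\rangle\ge\langle X_t,\hat\beta_{i,l}\rangle$, and the loss $\langle X_t,\beta_i-\beta_j\rangle$ is at most $e_i+e_j$. By Assumption 4.2, the uncharged loss has conditional expectation at most

$$M\sum_{\substack{i,j\in\mathcal K_o\\ i<j}}(e_i+e_j)^2\le MK\Big(\sum_{k\in\mathcal K_o}e_k\Big)^2\le K\Gamma\,\frac{\log(dt_l)}{t_l}.$$

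Summing over the rounds gives $K\Gamma H$. ∎

*Proof of Theorems 4.5 and 4.8 and Corollary 4.7.* Let $s$ denote $s_0$ or $r$. Both tunings give $\Gamma=O(s^2)$ and $t_0=O(Ks^2\gamma)$. It remains to bound $S$ and $H$.

**Grids of bounded ratio.** Suppose $t_1\le2$ and $t_{l+1}\le\rho t_l$ for all $l$, where $\rho\ge1$. Consider a round $t$ of batch $l+1$. If $m_l>0$, the grid point after $m_l$ exceeds $t_l/2$, so $t\le\rho t_l\le2\rho^2m_l$. If $m_l=0$, then $t\le4\rho\le2\rho^2\tau$, and the same bound holds in batch 1. Therefore

$$S\le\sum_{t\ge1}\min\{1,(2\rho^2\tau/t)^4\}\le3\rho^2\tau. \tag{9}$$

**The corollary.** We may assume $K\le T$, since the regret is at most $2RT$. Take $\gamma=\log\max\{d,K\}$ and $\rho=2$. Then $\tau\le3t_0$, and (9) gives $S=O(t_0)=O(Ks^2\log(dT))$. Since $u\le\log_2(1+u)$ on $[0,1]$, telescoping gives $H\le\log(dT)\log_2T$. Now apply Proposition 5.4.

**Grid (3).** Take $\gamma=\log d$. The recursion gives

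$$H\le\sum_{l<L}\frac al\Big(1+\frac{\log d}{\log2}\Big)=O(a\log L\log d)=O(\log d\log^2T).$$

Inequality (9) with $\rho=1+2a$ bounds $S$ by the second entry of $B$.

For the first entry, let $l<L$ satisfy $t_l\ge t_*$. Since $u/\log u\le n_0/\log n_0$ on $[2,n_0]$, the first grid point reaching $n_0$ is at most $n_0(1+a/\log n_0)\le t_l/2$. Thus $m_l\ge n_0>t_1$, and so $m_l\ge t_2\ge1+a$. Considering the grid point after $m_l$ gives $t_l/2<(1+a)m_l\le m_l^2$. Hence

$$\delta_l\le\frac{16Kt_0^4}{n_0^2m_l^2}\le\frac{2^{11}K}{t_l},$$

and $S\le t_*+2^{11}KH$. Together, the two bounds give $S\le B+2^{11}KH$, and Proposition 5.4 completes the proof. ∎

## Appendix B. Proof of the Supporting Lemma

*Proof of Lemma 5.1.* **The good event.** By the Chernoff bound, $|\mathcal J_m|\ge\mu/2$ except with probability $e^{-\mu/8}$. Put $G=\mathbb E_{\mathcal Q}[X\otimes X]$. Apply Lemma D.1 twice, with $N=\mu/2$:

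- Use case (a) with $w_t=\mathbf 1\{t\in\mathcal J\}$, $Z_t=w_t(X_t\otimes X_t-G)$, $v=2x^2$ and $u=\alpha/32$. Here $\mathcal G_t$ is generated by $w_t$ and the earlier pairs $(w_i,X_i)$.
- Use case (b) with $w_t=\mathbf 1\{t\in\mathcal A\}$ and $u=\lambda/4$.

Since $d_1^2+d_2^2\le2d^2$, $d_1+d_2\le2d$ and $\alpha\le x^2$, the three exceptional probabilities sum to at most (7). Outside these events, every $n\ge m$ with $\mathcal J_n\subseteq\mathcal A_n$ has $|\mathcal A_n|\ge|\mathcal J_n|\ge\mu/2$, and so

$$\Big\|\frac1{|\mathcal J_n|}\sum_{t\in\mathcal J_n}X_t\otimes X_t-G\Big\|_{\rm op}\le\frac\alpha{32},\qquad\Big\|\frac1{|\mathcal A_n|}\sum_{t\in\mathcal A_n}\varepsilon_tX_t\Big\|_{\rm op}\le\frac\lambda4. \tag{10}$$

**The error bound.** Let $\Delta=\hat\beta(\mathcal A_n,\lambda)-\beta_k$, $y=\|\Delta'\|_N$ and $z=\|\Delta''\|_N$. Compare the objective at its minimizer with its value at $\beta_k$. By (2) and (10),

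$$q:=\frac1{|\mathcal A_n|}\sum_{t\in\mathcal A_n}\langle X_t,\Delta\rangle^2\le\frac\lambda2(y+z)+\lambda(y-z)=\frac\lambda2(3y-z). \tag{11}$$

Thus $z\le3y$ and $\|\Delta\|_N\le4y$. Keeping only the rounds in $\mathcal J_n$, and using (1) and (10), we get

$$q\ge\frac{|\mathcal J_n|}{|\mathcal A_n|}\Big(\mathbb E_{\mathcal Q}\langle X,\Delta\rangle^2-\frac\alpha{32}\|\Delta\|_N^2\Big)\ge cy^2,\qquad c:=\frac{\alpha|\mathcal J_n|}{2|\mathcal A_n|}.$$

Substituting this into (11) and maximizing over $y$ gives

$$\|\Delta\|_N\le y+z\le4y-\frac{2c}\lambda y^2\le\frac{2\lambda}c,$$

which is the claimed bound. ∎

## Appendix C. Proofs of Auxiliary Results

This appendix is not used in the upper bounds.

*Proof of Proposition 4.6.* **Instances.** Let $X=(1,\xi,0)$ with $\xi$ uniform on $[-1,1]$, and let the noise be standard Gaussian. For $0<\eta\le1/4$, set

$$\beta_1=(1,0,0),\qquad\beta_2=(1\pm\eta,1,0).$$

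The assumptions hold with $x=M=1$, $b=3$, $h=1/4$, $p=1/5$, $\mathcal U_1=\{\xi<-1/2\}$ and $\mathcal U_2=\{\xi>1/2\}$. We may take $\phi_0$ to be an absolute constant, because $(1,\xi)$ has a positive definite second-moment matrix on each $\mathcal U_k$. The tuning (4) therefore consists of absolute constants.

**A bad start.** Rounds 1 and 2 are forced. Let $E$ be the event that $\pi_1=1$, $\pi_2=2$, $Y_1>\lambda_1+h$ and $Y_2<0$. In every instance its probability is at least an absolute constant $c_0\in(0,1/4]$.

With one observation and $|\xi|<1$, the LASSO uses only the first coordinate, where it soft-thresholds the reward at $\lambda_1/2$. So on $E$, the screening prediction exceeds $h$ for arm 1 and is at most $0$ for arm 2. Every unforced round of batch 2 then pulls arm 1.

**The two signs are hard to distinguish.** Let $P_\pm$ be the laws of the first $t_2$ rounds. Let $Q_\pm$ be the corresponding laws for the policy that pulls arm 1 in every unforced round. The measures $P_\pm$ and $Q_\pm$ agree on $E$. Under $Q_\pm$, only forced pulls of arm 2 carry information about the sign, and each contributes $2\eta^2$ to the relative entropy. Thus

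$$\mathrm{KL}(Q_+\|Q_-)\le\eta^2t_0(1+\log t_2).$$

Choose $\eta^2=c_0^2/(2t_0(1+\log t_2))$. Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ gives $\mathrm{TV}(Q_+,Q_-)\le c_0/2$. Hence the measure $\min(P_+,P_-)$ has mass at least $c_0/2$.

**Regret in batch 3.** An action in this batch depends only on the first $t_2$ rounds, the current covariate and fresh bits. With probability $\eta/2$ we have $|\xi_t|\le\eta/2$, and then each arm loses at least $\eta/2$ under one of the two signs. So in each round the two expected losses sum to at least $c_0\eta^2/8$. Since $t_2\asymp a$ and $t_3-t_2\asymp a^2/\log a$, one of the signs gives regret $\Omega(a^2/\log^2a)$.

**An admissible sequence.** Let $a$ be a large integer, let $L=a$, and let $T$ be the $L$-th term of the untruncated recursion (3). Put $y_l=\log t_l$ and $u_l=a/(ly_l)$. For $l<L$ we have $u_lt_l\ge2$, so

$$\tfrac13\min\{1,u_l\}\le\log(1+u_l/2)\le y_{l+1}-y_l\le\log(1+u_l)\le\min\{u_l,\sqrt{u_l}\}.$$

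The upper bound gives $y_{l+1}^2-y_l^2\le2y_lu_l+u_l\le4a/l$, so $y_L^2=O(a\log a)$. In particular, $e\le y_L\le a$ for large $a$. The lower bound gives

$$y_L\ge\frac13\int_{a/y_L}^{a}\frac{a}{v\,y_L}\,dv=\frac{a\log y_L}{3y_L},$$

so $y_L^2=\Omega(a\log a)$.

Therefore $a\asymp\log^2T/\log L$ and $a^2/\log^2a\asymp\log^4T/(\log\log T)^4$. The remaining requirements of FWYY, namely $L=\Omega(\log T)$ and $T\ge C_5$, also hold, since $C_5=O(a\log a)$ here. ∎

## Appendix D. Technical Lemmas

We use three classical inequalities.

- **Chernoff.** A sum of independent Bernoulli variables with mean at least $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$.
- **Golden–Thompson.** For symmetric matrices, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$.
- **Ville.** A nonnegative supermartingale $(\Phi_n)$ satisfies $\mathbb P(\exists n:\Phi_n\ge c)\le\mathbb E\Phi_0/c$ for every $c>0$.

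**Lemma D.1.** *Let $(\mathcal G_t)$ be a filtration. Let $w_t\in\{0,1\}$ be $\mathcal G_t$-measurable, and let $Z_t$ be a $\mathcal G_{t+1}$-measurable $q_1\times q_2$ matrix. Suppose that either*

*(a) $\mathbb E[Z_t\mid\mathcal G_t]=0$ and $\|Z_t\|_{\rm op}\le v$ for all $t$, or*

*(b) $Z_t=\varepsilon_tX_t$, $\mathcal G_t=\mathcal F_t$ and $v=\sigma x$.*

*Put $N_n=\sum_{t\le n}w_t$. Then, for all $N,u>0$,*

$$\mathbb P\Big(\exists n:\ N_n\ge N,\ \Big\|\sum_{t\le n}w_tZ_t\Big\|_{\rm op}\ge uN_n\Big)\le(q_1+q_2)\,e^{-Nu^2/(2v^2)}.$$

*Proof.* The symmetric matrix $\bar Z=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$ has norm and largest eigenvalue equal to $\|Z\|_{\rm op}$. Put $\theta=u/v^2$. In both cases,

$$\mathbb E[e^{\theta\bar Z_t}\mid\mathcal G_t]\preceq e^{\theta^2v^2/2}I.$$

In case (a), this follows from $e^{\theta z}\le\cosh(\theta v)+(z/v)\sinh(\theta v)$ on $[-v,v]$. In case (b), diagonalize $\bar X_t$ and apply the subgaussian bound to each eigenvalue.

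By the Golden–Thompson inequality,

$$\Phi_n=e^{-\theta^2v^2N_n/2}\operatorname{tr}\exp\Big(\theta\sum_{t\le n}w_t\bar Z_t\Big)$$

is a nonnegative supermartingale with $\Phi_0=q_1+q_2$. On the event in the statement, some $n$ has $\Phi_n\ge e^{(\theta u-\theta^2v^2/2)N_n}\ge e^{Nu^2/(2v^2)}$. Ville's inequality completes the proof. ∎
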